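# Loop Robustness Costs the Full Treewidth in Reducible Region Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree robustness asks that Generalized Belief Propagation (GBP) be exact whenever the interactions of a pairwise Markov network are confined to a tree. We ask what it costs to allow one loop. We consider region graphs with complete inner regions that the standard operators reduce to single variables; tree robust region graphs have this reduction property. Among these, the least width that gives the exact partition function on every subnetwork with at most one cycle equals the treewidth of the network. At any smaller width there is a cycle on which the free energy, evaluated on symmetric beliefs, cannot distinguish a ferromagnet from a frustrated model, and its error is unbounded. For Loop-SRGs, exactness forces treewidth at most two even without the reduction property. We also determine what tree robustness guarantees on trees. For every cycle basis, the optimum of the free energy is already exact on every tree. A fundamental cycle basis is tree robust if and only if GBP has a unique positive fixed point on every tree.

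## 1 Introduction

GBP [14] improves on belief propagation (BP) by passing messages between regions of variables. Its quality depends heavily on the regions, and several criteria for choosing them have been proposed. Each asks for the right answer on some family of easy models.

Yedidia, Freeman and Weiss [14] considered independent and perfectly correlated variables. Welling, Minka and Teh [13] asked for *non-singularity*, a unique fixed point when all factors are uniform. They test it by applying reduction operators until only single variables remain. Gelfand and Welling [5] added *tree robustness* (TR): when only the interactions on a spanning tree are kept, the region graph must reduce to BP on that tree. They showed that the faces of a planar graph and the star basis of a complete graph give TR Loop-Structured Region Graphs (Loop-SRGs). Cycle bases were later used for large scale inference in [4].

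Ordinary BP is already tree robust, and the purpose of larger regions is to account for loops. This suggests a question. *Can a region graph with small regions be exact on every embedded network that contains one loop?*

No computational obstacle is apparent. Inference on one loop is easy, and even the error of BP can be corrected there [11]. Local consistency on triples of variables enforces every cycle inequality [2, 9]. Lower bounds that tie local consistency to treewidth, such as [1], use instances of large treewidth, while our instances have treewidth at most two.

Our main result is that a reducible region graph with complete inner regions cannot do it at any width below that of the best junction tree (Theorem 1). This holds for every graph, with no loss in the constant. We also show that Loop-SRGs cannot escape by being irreducible (Theorem 2).

We then approach TR from below. Asking only that the *optimum* be exact on trees places no restriction on a cycle basis (Theorem 3). Asking that *every fixed point* be exact recovers, among fundamental bases, precisely the condition of [5] (Theorem 4).

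The proof of the main result attaches a cell complex to the region graph. The vanishing of its higher homology adapts Wegner's argument for collapsible complexes [10]. We combine this with the brambles of Seymour and Thomas [8], through a chain map argument of the kind used for topological Helly theorems [6]. Brambles and topology were combined for a different width parameter in [7].

## 2 Region Graphs and Their Reductions

Let $G=(V,E)$ be a connected simple graph. A *model* on $G$ is a distribution

$$p(x)=\frac1Z\prod_{v\in V}f_v(x_v)\prod_{e\in E}f_e(x_e)$$

with finite alphabets and strictly positive factors. It is *supported* on a subgraph if $f_e\equiv1$ for every edge outside that subgraph.

DEFINITION 1. *A region graph $\mathcal G$ for $G$ is a finite directed acyclic graph of regions $R$, each with a nonempty variable set $V(R)\subseteq V$. A parent contains the variables of its children. The regions containing any given variable form a nonempty connected subgraph. Regions without parents are called outer, and every factor is assigned to an outer region containing its variables.*

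In the language of [13], the inner regions are complete. Loop-SRGs, join graphs and the cluster variation method are all of this form.

*Beliefs* are distributions $b_R$ on the regions such that each child's belief is a marginal of each parent's belief. The counting numbers are $\kappa_R=1-\sum_A\kappa_A$, summed over the ancestors $A$ of $R$. The negative free energy and the estimate of $Z$ are

$$\Phi(b)=\sum_{a\in V\cup E}\mathbb E_b\log f_a+\sum_R\kappa_RH(b_R),\qquad \log\hat Z=\max_b\Phi(b). \tag{1}$$

Each expectation is taken in the region holding the factor. Following [14], by a *fixed point* of GBP we mean a stationary point of $\Phi$ with strictly positive beliefs.

DEFINITION 2 ([12]). *The structure of an outer region $R$ is the graph on $V(R)$ containing the edges assigned to $R$ and a clique on each child of $R$. The width of $\mathcal G$ is the largest treewidth of these structures.*

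The cost of a message is exponential in the width. BP has width 1, a Loop-SRG has width at most 2 however long its loops, and an optimal junction tree has width $\operatorname{tw}(G)$.

We need only the following features of the six reduction operators of [13].

- *Grow/Shrink* and *Factor-Move* change no variable set and no link.
- *Link-Death* deletes a link $R\to R'$ whose ends remain joined by a path of regions containing $V(R')$.
- *Drop* contracts the link from a region's only parent to that region.
- *Merge* contracts a link between two regions with the same variables.
- *Split* applies to an outer region with $V(R)=A\sqcup S\sqcup B$, where $A$ and $B$ are nonempty and no child or factor meets both. It replaces $R$ by regions on $A\cup S$ and $B\cup S$, with a common child on $S$ if $S\neq\emptyset$. Each old child is attached below a new region containing it. Links may also be added from the region on $S$ to other descendants of $R$ that it contains.

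A complete inner region cannot be split, so the operators keep inner regions complete.

DEFINITION 3. *A region graph is reducible if, after its factors are removed, the operators can turn it into isolated single variable regions.*

Region graphs without undirected cycles are reducible [13, proof of Theorem 5]. A TR region graph reduces to the Bethe graph of a tree, so it is reducible too.

## 3 Loop Robust Region Graphs

DEFINITION 4. *A region graph is loop robust if $\hat Z=Z$ for every model supported on a subgraph with at most one cycle.*

Loop robustness will fail in a strong way. Let $C$ be a cycle of length $k$, and let $\varepsilon_e=\pm1$ be signs on its edges with product $-1$. For $x\in\{\pm1\}^V$ and $J>0$, consider the models

$$p^+(x)\propto\exp\Big(J\sum_{uv\in C}x_ux_v\Big),\qquad p^-(x)\propto\exp\Big(J\sum_{uv\in C}\varepsilon_{uv}x_ux_v\Big).$$

The first is a ferromagnet and the second is frustrated. Their partition functions differ:

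$$Z^\pm=2^{|V|}(\cosh J)^k\big(1\pm(\tanh J)^k\big).$$

Write $\Phi^\pm$ for the corresponding functions (1). Call beliefs *symmetric* if they are unchanged when all variables of $C$ are flipped together.

DEFINITION 5. *$\mathcal G$ is blind to $C$ if, for some such signs, there is a bijection $\theta$ of the symmetric beliefs, given by a fixed permutation of the entries of each $b_R$, with $\Phi^-(\theta b)=\Phi^+(b)$ for all symmetric $b$ and all $J$.*

Blindness has two consequences.

First, both functions $\Phi^\pm$ are invariant under the flip. A symmetric point is therefore stationary as soon as it is stationary among symmetric beliefs. So $\theta$ matches the symmetric fixed points of the two models, and matched points give the same estimate, although $Z^+\ne Z^-$.

Second, take the beliefs in which the variables of $C$ all equal one fair random sign and the other variables equal $+1$. Then $\Phi^+(b)=kJ+O(1)$. Every configuration violates an edge of $p^-$, so $\log Z^-\le(k-2)J+|V|\log2$. Hence

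$$\log\hat Z^--\log Z^-\ \ge\ 2J-O(1)\qquad(J\to\infty). \tag{2}$$

THEOREM 1. *Let $\mathcal G$ be a reducible region graph for $G$, in the sense of Definitions 1 and 3, of width $w$. Every subgraph of $G$ of treewidth greater than $w$ contains a cycle to which $\mathcal G$ is blind. Consequently, the least width of a reducible loop robust region graph for $G$ is exactly $\operatorname{tw}(G)$.*

The proof occupies the next two sections.

## 4 The Complex of a Region Graph

Two regions containing a set $\sigma$ of variables must agree on $\sigma$ if they are joined by a path of regions containing $\sigma$. The following complex records these agreements.

DEFINITION 6. *For nonempty $\sigma\subseteq V$, a cell over $\sigma$ is a connected component of the subgraph of regions containing $\sigma$. It has dimension $|\sigma|-1$. Its face over $\tau\subset\sigma$ is the cell over $\tau$ that contains it. These cells form the complex $X$ of $\mathcal G$. For $D\subseteq V$, the cells over subsets of $D$ form the subcomplex $X[D]$.*

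Each cell is a simplex, but several cells may have the same vertices. There is one 0-cell per variable. Each region $R$ lies in one cell over every nonempty subset of $V(R)$, and we call these the *cells of $R$*.

We identify an edge $e$ of $G$ with the cell over $e$ of the region to which $e$ is assigned. Thus $G$ is a subcomplex of $X$. Chains and homology have coefficients in $\mathbb F_2$. We call a cycle $C$ of $G$ *filled* in $X$ if it is a boundary in $X[V(C)]$.

LEMMA 1. *If $C$ is not filled in $X$, then $\mathcal G$ is blind to $C$.*

*Proof.* Put $D=V(C)$. Some linear functional on the 1-chains of $X[D]$ vanishes on boundaries but not on $C$. Written multiplicatively, it assigns signs $\varepsilon$ to the 1-cells, with product $+1$ around every 2-cell and $-1$ around $C$.

The cells of a region $R$ that lie in $X[D]$ form a full simplex. On that simplex $\varepsilon_{uv}=y^R_uy^R_v$, for a sign vector $y^R$ on $V(R)\cap D$ that is unique up to a global flip. Set $y^R_v=1$ for $v\notin D$, and define

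$$(\theta b)_R(x)=b_R(y^Rx),$$

where the product is taken coordinatewise.

A parent and a child share all the cells of the child. Their sign vectors therefore agree on the child, up to flipping the variables in $D$. Symmetric beliefs are unaffected by this flip, so $\theta b$ is again a consistent symmetric system of beliefs.

The map $\theta$ is an involution and preserves every entropy. For $uv\in C$ it satisfies $\mathbb E_{\theta b}[\varepsilon_{uv}x_ux_v]=\mathbb E_b[x_ux_v]$. Hence $\Phi^-(\theta b)=\Phi^+(b)$. □

LEMMA 2. *Let $X'$ be the complex after one reduction operator. Then $X'$ is a subcomplex of $X$. For every $D$, the map $H_i(X'[D])\to H_i(X[D])$ is injective for $i=1$ and bijective for $i\ge2$.*

*Proof.* Operators other than Split preserve the components in Definition 6, so for them $X'=X$.

Consider a Split of $R$, and let $\sigma\subseteq V(R)$. If $\sigma$ meets both $A$ and $B$, then $R$ forms a component by itself, and this cell disappears. Otherwise the new regions containing $\sigma$ form a connected set. This set is joined to every old child containing $\sigma$, and to no region outside the old component of $R$. So the cells over $\sigma$ are unchanged.

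The cells of $X[D]$ outside $X'[D]$ are thus indexed by the subsets of $V(R)\cap D$ that meet both $A$ and $B$. If there are any, the relative chain complex is that of a pair $(\Sigma,U)$. Here $\Sigma$ is the simplex on $V(R)\cap D$, and $U$ is the union of its faces on $(A\cup S)\cap D$ and $(B\cup S)\cap D$.

The complex $U$ is contractible or has two contractible components. Hence $H_i(X[D],X'[D])=0$ for $i\ge2$, and the long exact sequence gives the claim. □

LEMMA 3. *If $\mathcal G$ has width $w$, some sequence of Splits produces a subcomplex $X'\subseteq X$ that contains $G$ and whose cells have at most $w+1$ vertices.*

*Proof.* Extend the structure of each outer region to a chordal graph with cliques of size at most $w+1$. If this graph is not complete, it has a clique $S$, possibly empty, separating the remaining vertices into nonempty sets $A$ and $B$. No child or assigned edge meets both sets. We may therefore Split, and the cells of the assigned edges survive.

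The children and assigned edges of the two new outer regions are cliques in the induced chordal graphs, so the step can be repeated. It ends when every outer region is a clique. □

## 5 Filled Cycles and Brambles

A *bramble* in a graph is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. We use the theorem of Seymour and Thomas [8]: a graph has treewidth greater than $w$ if and only if it has a bramble such that no set of at most $w+1$ vertices meets every member.

Given a bramble $D_1,\dots,D_N$, choose vertices $v_i\in D_i$. For each pair choose a path $P_{ij}$ from $v_i$ to $v_j$ inside $D_i\cup D_j$. Each sum $P_{ij}+P_{jl}+P_{il}$ over $\mathbb F_2$ is an edge disjoint union of cycles. Fix such decompositions and call the resulting cycles *test cycles*.

LEMMA 4. *Let $X$ be the complex of a region graph, with $H_i(X[D])=0$ for all $i\ge2$ and all $D$. If every test cycle of a bramble is filled in $X$, then the vertex set of some cell meets every member of the bramble.*

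*Proof.* Suppose that every cell misses some member. Let $\Delta$ be the full simplex on $\{1,\dots,N\}$, and write $D_I=\bigcup_{i\in I}D_i$. We construct chain maps $\varphi$ from $\Delta$ to $X$ and $\psi$ from $X$ to $\Delta$.

*The map $\varphi$.* We choose $\varphi(I)$ to be a chain in $X[D_I]$. Set $\varphi(\{i\})=v_i$ and $\varphi(\{i,j\})=P_{ij}$.

If $|I|=3$, then $\varphi(\partial I)$ is a sum of test cycles inside $D_I$, so it bounds in $X[D_I]$. If $|I|\ge4$, then $\varphi(\partial I)$ is a cycle of dimension at least two in $X[D_I]$, so it bounds by hypothesis. In both cases let $\varphi(I)$ be a chain in $X[D_I]$ with this boundary.

*The map $\psi$.* For a cell $c$ over $\sigma$, let $\mathcal A(c)$ be the union, over $v\in\sigma$, of the full simplices on the sets $\{j:v\notin D_j\}$. Some $D_j$ misses $\sigma$, and this index $j$ belongs to all these simplices. So $\mathcal A(c)$ is a cone. It also contains $\mathcal A(c')$ for each face $c'$ of $c$.

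Send each 0-cell $c$ to a vertex of $\mathcal A(c)$. For higher cells, by induction on dimension, $\psi(\partial c)$ is a reduced cycle in the cone $\mathcal A(c)$. Let $\psi(c)$ be a chain in $\mathcal A(c)$ with this boundary.

*The contradiction.* The chain map $\psi\varphi$ sends vertices to vertices. It is therefore the identity on $H_0(\Delta)=\mathbb F_2$, the only nonzero homology group of $\Delta$. By the Hopf trace formula, its traces on the chain groups sum to 1 in $\mathbb F_2$.

Now let $c$ be a cell occurring in $\varphi(I)$. Every vertex of $c$ lies in some $D_i$ with $i\in I$, so $I\notin\mathcal A(c)$. Hence $I$ does not occur in $\psi\varphi(I)$. All the traces are zero, a contradiction. □

*Proof of Theorem 1.* The complex of a collection of single variable regions has no cells of positive dimension. By reducibility and Lemma 2, $H_i(X[D])=0$ for all $i\ge2$ and all $D$. By Lemma 2 again, the same holds for the complex $X'$ of Lemma 3.

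In a subgraph of treewidth greater than $w$, take the bramble given by [8], and choose the paths $P_{ij}$ in that subgraph. No cell of $X'$ meets every member. By Lemma 4, some test cycle $C$ is not filled in $X'$. By the injectivity in Lemma 2, it is not filled in $X$. Lemma 1 shows that $\mathcal G$ is blind to $C$.

By (2), a reducible loop robust region graph therefore has width at least $\operatorname{tw}(G)$. An optimal junction tree is reducible, is exact on all models, and attains this width. □

One could instead define loop robustness as in [5], by asking that the region graph reduce to a junction tree while the factors on a cycle $C$ stay in place. The same bound follows. Such reductions preserve the cells carrying these factors, since Factor-Move passes a factor through a child containing its variables. An unfilled $C$ would remain unfilled in the junction tree, and (2) would contradict the exactness of that tree.

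## 6 Complete Graphs, Grids and Loop-SRGs

The proof uses only test cycles, and these can be short.

COROLLARY 1. *Let $\mathcal G$ be a reducible region graph of width $w$.*

1. *On a complete graph, every set of $w+2$ vertices contains a triangle to which $\mathcal G$ is blind.*
2. *On a square grid, every $(w+2)\times(w+2)$ subgrid contains a cycle of length at most $4(w+1)$ to which $\mathcal G$ is blind.*

*Proof.* For the first claim, use the bramble of $w+2$ singletons, with single edges as paths.

For the second, use all unions of one row and one column of the subgrid. A set of $w+1$ vertices misses some row and some column, and so misses a member. Take the crossing points as the vertices $v_i$. Join two of them along the row of the first and the column of the second. The three paths of a triple have at most $2(w+1)$ horizontal and $2(w+1)$ vertical edges in total. □

Some hypothesis beyond small width is needed to force a blind cycle. The cluster variation method on all triples has width 2. Its beliefs satisfy every cycle inequality, so (2) never occurs. For Loop-SRGs, however, exactness on trees can replace reducibility.

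The *Loop-SRG* of a family $\mathcal L$ of cycles of $G$ has a region for each loop in $\mathcal L$, each edge and each vertex. Loops are parents of their edges, and edges are parents of their ends. An edge factor is assigned to a loop through that edge, or to the edge region if there is none. Write $\mu=|E|-|V|+1$ for the dimension of the cycle space. The counting numbers sum to $|\mathcal L|-\mu+1$ [13, Theorem 7].

THEOREM 2. *If the Loop-SRG of any family $\mathcal L$ of cycles is loop robust, then $\mathcal L$ is a cycle basis and $\operatorname{tw}(G)\le2$.*

*Proof.* Put a ferromagnetic coupling $J$ on a spanning tree. Then $\log Z=(|V|-1)J+\log2+o(1)$ as $J\to\infty$. The beliefs in which all variables equal one fair sign give

$$\Phi=(|V|-1)J+(|\mathcal L|-\mu+1)\log2.$$

Hence $|\mathcal L|\le\mu$.

In Lemma 3 we may take $X'$ to be $G$ with a triangulated disc attached along each loop. Every chord lies in exactly two triangles, both in the same disc. So a 2-chain whose boundary lies in $G$ is a sum of whole discs.

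By (2) and Lemmas 1 and 2, every cycle of $G$ is filled in $X'$. Thus $\mathcal L$ spans the cycle space, and it must be a basis. Its independence means that the two-dimensional complex $X'$ has no nonzero 2-cycle. Lemma 4 now shows that every bramble is met by a set of at most three vertices. □

## 7 What Tree Robustness Guarantees on Trees

Let $\mathcal B$ be a cycle basis over $\mathbb F_2$, and let $T$ be a spanning tree. We recall three notions from [5].

- $\mathcal B$ is *fundamental* if its loops can be ordered so that each has an edge lying in no earlier loop.
- It is *tree exact* for $T$ if this can be done using edges outside $T$.
- It is *TR* if it is tree exact for every $T$.

The incidence matrix $M$ between loops and off-tree edges is square and invertible over $\mathbb F_2$. A nonzero term of its determinant gives a bijection $C\mapsto e(C)$ from loops to off-tree edges, with $e(C)\in C$.

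Let $q_C$ be the Markov chain along the path $C-e(C)$ that has the edge marginals of $b$. Let $b^T$ be the tree distribution with the edge marginals of $b$ on $T$. Writing $I_e$ for the mutual information of $b_e$, the entropy in (1) is

$$\sum_vH(b_v)-\sum_eI_e+\sum_{C\in\mathcal B}\Big(H(b_C)-\sum_{v\in C}H(b_v)+\sum_{e\in C}I_e\Big).$$

The term of $C$ equals $I_{e(C)}-\mathrm{KL}(b_C\|q_C)$. For a model supported on $T$ we obtain

$$\Phi(b)=\log Z-\mathrm{KL}(b^T\|p)-\sum_{C\in\mathcal B}\mathrm{KL}(b_C\|q_C). \tag{3}$$

Draw an arc $C\to C'$ whenever $C'\ne C$ and $e(C')\in C$. Call a loop *settled* if no directed cycle can be reached from it. The settled loops can be listed as $C_1,C_2,\dots$ so that $C_i-e(C_i)$ contains only tree edges and edges $e(C_j)$ with $j<i$. Every unsettled loop has an arc to another unsettled loop.

THEOREM 3. *For the Loop-SRG of any cycle basis, and any model supported on a spanning tree $T$, we have $\hat Z=Z$. Every maximizer of $\Phi$ has the true marginals on the vertices and edges of $T$, and some maximizer is a fixed point.*

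*Proof.* By (3), it suffices to find positive beliefs for which all the divergences vanish. Use the true marginals on $T$. For the settled loops in order, let $b_{e(C)}$ be the joint law of the two ends under $q_C$. For unsettled loops, let $b_{e(C)}$ be the product of its vertex marginals.

Finally set $b_C=q_C$ for all $C$. This is consistent for an unsettled loop as well: its path contains an edge with independent ends, so the two ends of the path are independent. □

The optimum therefore does not distinguish TR bases from other bases. The remaining fixed points do.

THEOREM 4. *For a fundamental cycle basis $\mathcal B$ and a spanning tree $T$, the following are equivalent.*

1. *$\mathcal B$ is tree exact for $T$.*
2. *Every model supported on $T$ has exactly one fixed point.*
3. *Every fixed point of every such model has the true marginals on the edges of $T$.*

*If (1) fails, then (2) and (3) fail for the zero field ferromagnet on $T$ with any coupling $J\ge\frac32\mu\log|V|$. In particular, $\mathcal B$ is TR if and only if every model supported on a spanning tree has a unique fixed point.*

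*Proof.* The implications from (1) are the reduction argument of [5], which we restate using (3). Choose $e(C)$ from the tree exact ordering. For the last loop, $e(C)$ lies in no other loop. With the path marginals held fixed, $\mathrm{KL}(b_C\|q_C)$ is strictly convex, so stationarity forces $b_C=q_C$. There the divergence has zero gradient, and we may delete $C$ and $e(C)$. Repeating leaves the strictly concave Bethe functional of $T$, whose only stationary point is exact.

Now suppose (1) fails. We construct a fixed point with a wrong marginal on $T$. With Theorem 3, this refutes both (2) and (3).

*The fixed point equations.* Put $J_e=J$ on $T$ and $J_e=0$ elsewhere. For numbers $u_{C,e}\ge0$ with $e\in C$, define

$$h_e=J_e+\sum_{C\ni e}u_{C,e},\qquad m_{e,C}=h_e-u_{C,e},\qquad \Psi(u)_{C,e}=\operatorname{artanh}\prod_{f\in C-e}\tanh m_{f,C}.$$

These are the sum-product equations for the code whose parity checks are the loops. The obstruction below is a stopping set in the sense of [3].

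Suppose $u=\Psi(u)$, and write $s_e$ for the product of the two spins of $e$. Take uniform vertex beliefs, $b_e\propto\exp(h_es_e)$ and $b_C\propto\exp(\sum_{e\in C}m_{e,C}s_e)$. The equation $u=\Psi(u)$ says that these are consistent. If $e$ lies in $d_e$ loops, then

$$\sum_{C\ni e}m_{e,C}+(1-d_e)h_e=J_e.$$

Hence the derivative of (1) vanishes in every feasible direction, and we have a fixed point.

The map $\Psi$ is continuous and monotone. With $\lambda=\frac12\log|V|$, it satisfies

$$\min_{f\in C-e}m_{f,C}-\lambda\ \le\ \Psi(u)_{C,e}\ \le\ \min_{f\in C-e}m_{f,C}. \tag{4}$$

The lower bound holds because $\tanh c=\tanh a\tanh b$ implies $e^{-2c}\le e^{-2a}+e^{-2b}$.

*A self-sustaining set of loops.* If all loops were settled, their list would witness (1). So we may choose a strongly connected component $\mathcal S$ of the unsettled loops with no arc to any other unsettled loop. It contains at least two loops.

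Put $F=\{e(C):C\in\mathcal S\}$, and let $W$ consist of $T$ and the edges $e(C)$ of settled loops. Every edge of a loop in $\mathcal S$ lies in $F\cup W$. By strong connectivity, every edge of $F$ lies in at least two loops of $\mathcal S$.

List the settled loops first, then $\mathcal S$, then the rest, and list the columns accordingly. This makes $M$ block triangular, so its diagonal block $M[\mathcal S,F]$ is invertible.

Call $f\in F$ *thin* if it lies in exactly two loops of $\mathcal S$, and regard it as joining these loops. The thin edges form a forest on $\mathcal S$, because a cycle would give columns of $M[\mathcal S,F]$ summing to zero.

For $C\in\mathcal S$ and $e\in C\cap F$, let $\ell_{C,e}\le\mu-1$ be the length of the longest path in this forest that starts at $C$ and does not use $e$. Put $a_{C,e}=2\mu-1-\ell_{C,e}$. For every other edge $f\in C\cap F$,

$$\sum_{C'\in\mathcal S\setminus\{C\},\ C'\ni f}a_{C',f}\ \ge\ a_{C,e}+1. \tag{5}$$

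For thin $f$, this follows from $\ell_{C,e}\ge\ell_{C',f}+1$. Otherwise the sum has at least two terms, each at least $\mu$.

Define $u^0_{C,e}=\lambda a_{C,e}$ on these pairs. For the settled loops put $u^0_{C_i,e(C_i)}=J-i\lambda$, and set all other entries to zero. Since $J\ge3\mu\lambda$, an edge of $W$ sends at least $2\mu\lambda$ into each loop of $\mathcal S$ containing it. Inequalities (4) and (5) then give $u^0\le\Psi(u^0)$. The iterates of $\Psi$ from $u^0$ increase, and each satisfies $u\le\Psi(u)$.

*The iterates are bounded.* Take a fundamental ordering $B_1,\dots,B_\mu$, with $g_i\in B_i$ lying in no earlier loop. For $e\ne g_i$, (4) gives

$$u_{B_i,e}\le J+\sum_{j>i,\ B_j\ni g_i}u_{B_j,g_i}.$$

Since $g_i\ne g_j$, downward induction bounds all these entries.

Next, $u_{B_i,g_i}\le m_{f,B_i}$ for any other edge $f$ of $B_i$. The right side involves entries already bounded and at most one entry $u_{B_j,g_j}$, which has $j<i$. Upward induction finishes the bound. So the iterates converge to a finite solution $u^*\ge u^0$.

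*A marginal is wrong.* The last loop $C$ of $\mathcal S$ in the fundamental ordering has an edge $g$ in no other loop of $\mathcal S$. Thus $g\notin F$, so $g\in W$. All inputs $m_{f,C}$ are positive, so $u^*_{C,g}>0$.

If $g=e(C_i)$ for a settled loop, then all inputs to $C_i$ are positive too. Hence $C_i$ sends a positive message to each of its other edges, and these are tree edges or edges $e(C_j)$ with $j<i$. Continuing, we reach a tree edge $t$ with $h_t>J$. Its belief has correlation $\tanh h_t$, while the true correlation is $\tanh J$. □

As an example, Figure 3 of [5] constructs the fundamental basis

$$(1,2,5,4),\quad(2,3,6,5),\quad(1,6,3,2),\quad(3,4,5,6).$$

Let $T$ be the path $6,1,2,5,4,3$. The off-tree edges of the last three loops are $\{23,36,56\}$, $\{23,36\}$ and $\{36,56\}$. Each of these edges occurs at least twice, so none of the three loops can come last among them in a tree exact ordering. At strong coupling, GBP on this chain has both an exact fixed point and an inexact one.

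## 8 Conclusion

Tree robustness lies between a requirement that is automatic and one that is prohibitively expensive. Every cycle basis has an exact optimum on all trees. Among fundamental bases, TR is precisely what removes the other fixed points. Allowing one loop forces a reducible region graph with complete inner regions to be as wide as a junction tree. Below that width, a construction must choose which loops to account for, and interaction strengths are a natural guide to the choice.

Our lower bound does not cover irreducible region graphs other than Loop-SRGs, or SRGs whose inner regions are not complete. We also do not know whether a reducible loop robust region graph, besides having the width of a junction tree, must be exact on every model.

## References

[1] A. Atserias, A. Bulatov, and V. Dalmau. On the power of k-consistency. In *Proc. ICALP*, 2007.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

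[3] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, 48:1570–1579, 2002.

[4] C. Furtlehner and A. Decelle. Cycle-based cluster variational method for direct and inverse inference. arXiv:1602.03102, 2016.

[5] A. E. Gelfand and M. Welling. Generalized belief propagation on tree robust structured region graphs. In *Proc. UAI*, 2012. arXiv:1210.4857.

[6] G. Kalai and R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 191:305–311, 2005.

[7] C.-H. Liu, S. Norin, and D. R. Wood. Product structure and tree-decompositions. arXiv:2410.20333, 2024.

[8] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33, 1993.

[9] D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. In *Neural Information Processing Systems*, 2007.

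[10] G. Wegner. d-collapsing and nerves of families of convex sets. *Archiv der Mathematik*, 26:317–321, 1975.

[11] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12:1–41, 2000.

[12] M. Welling. On the choice of regions for generalized belief propagation. In *Proc. UAI*, 2004.

[13] M. Welling, T. Minka, and Y. W. Teh. Structured region graphs: Morphing EP into GBP. In *Proc. UAI*, 2005. arXiv:1207.1426.

[14] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312, 2005.
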